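# Is there an alternative to compliers-defiers? A characterization of scale-free identifying assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Many assumptions have been proposed to give instrumental variables a causal interpretation. This paper characterizes all those that are scale-free: they still hold when the outcome is replaced by any function of itself and of independent noise. Outcomes are bounded. A model identifies an effect if some function of the distribution of the data, however nonlinear, always equals the average effect in some subgroup of a given size. A scale-free model does so if and only if any two of its data generating processes satisfy a compliers-defiers condition for the same linear estimand. If the model is also closed under pooling populations, a single linear estimand works throughout. Identifying effects on $n$ outcomes in one subgroup is equivalent to a similar condition on any $n+1$ processes.

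## 1 Introduction

Imbens & Angrist (1994) show that an instrumental variable (IV) identifies the average effect among compliers when there are no defiers. Many substitutes for that assumption have since been proposed. They include stochastic monotonicity (Small et al., 2017), homogeneous compliance (Wang & Tchetgen Tchetgen, 2018), partial monotonicity (Mogstad et al., 2021), and average monotonicity (Frandsen et al., 2023). This paper asks how far that search can go: which assumptions identify an average effect for anybody, by any method?

De Chaisemartin (2013, 2017) gives a first answer for a binary instrument. His compliers-defiers (CD) condition asks that some compliers match the defiers in number and in outcomes, so that the two groups offset each other. CD is necessary and sufficient for the Wald formulas to describe the remaining compliers. But this necessity concerns one estimand, and leaves three ways around CD.

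A first way is to use a nonlinear function of the cell means, such as a median of Wald ratios. A second is to use the whole distribution of the outcome. A third is to aim at another subgroup, possibly one that changes with the data generating process (DGP) and with the outcome. I allow all three, for arbitrary instruments and covariates. The main results take outcomes to be bounded, and require that the subgroup have a guaranteed size and that the estimand be valid at every DGP of the model.

I first consider models that survive changes of units, classical measurement error, top- and bottom-coding, and the pooling of populations. If any estimand identifies an effect under such a model, then a linear function of the cell means does, for a subgroup of the same size.

I then consider scale-free models, which survive every noisy transformation of the outcome. All the assumptions listed in the first paragraph are scale-free. Such a model identifies an effect if and only if any two of its DGPs satisfy a CD condition for a common linear estimand. With pooling, the whole model satisfies a single CD condition.

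With a binary instrument, this closes the three ways around CD. Suppose that a model also survives treatment-specific transformations, and that it contains one suitably confounded DGP with no effect. Then it identifies an effect for as many compliers as the first stage if and only if it implies the original CD condition.

Without pooling, nonlinear estimands can help, and I characterize when. As an illustration, take $J$ equally large sites with the same treatment rates and first stage $FS$, and suppose that at most $k$ unknown sites contain defiers. Effects on $n$ outcomes are then identified for a subgroup of compliers of size $FS(1-(n+1)k/J)$, when this number is positive, and for no larger size. No linear estimand identifies any effect there.

Some assumptions, such as rank invariance (Chernozhukov & Hansen, 2005) or local monotonicity (Dahl et al., 2023), do not survive measurement error. For those I prove a quantitative result. Take a binary instrument and any model under which the cell means never rule out a constant effect, and add Gaussian noise of variance $\sigma^2$ to the outcome. Either the Wald ratio is valid, or no estimator succeeds with $o(\sigma^4)$ observations as $\sigma\to\infty$.

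The closest converse results fix the target parameter. Goff (2024) characterizes which effects for unions of response types are identified when outcomes are unrestricted. Navjeevan et al. (2023) characterize the identification of a given functional under convex restrictions, and show that it is governed by a linear map. Kaji (2026) proves an impossibility result for prespecified groups in multi-arm experiments. Here the subgroup is not specified, the model may restrict selection and outcomes jointly, and it need not be convex.

Other related papers fix the estimand. Poirier & Słoczyński (2024) find the largest subpopulation that a given weighted estimand represents. Roth & Sant'Anna (2023) characterize when parallel trends is invariant to transformations of the outcome, and I borrow the idea of using invariance to classify assumptions. Medians of Wald ratios appear in Han (2008) and Bowden et al. (2016), with a common effect. Helly's theorem is used to tolerate faulty inputs by Vaidya & Garg (2013).

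Section 2 sets out the framework, and Section 3 gives the main results. Section 4 specializes them to the standard IV model. Section 5 treats several outcomes, and Section 6 contains extensions. Section 7 offers concluding comments. Proofs are in the appendix.

## 2 Framework and assumptions

Let $Z$ collect the instruments and covariates, and let $T$ be a subject's unobserved type. Both take values in arbitrary measurable spaces. The treatment $D\in\{0,1\}$ is a fixed measurable function of $(T,Z)$. With a binary instrument, $T=(D_0,D_1)$ and $D=D_Z$. The researcher observes $Y=Y_D$ and the cell $S=(Z,D)$.

I hold the distribution of $S$ fixed. It is observed, so the results can be applied to each such distribution in turn.

A *DGP* $Q$ is a distribution of $(Y_0,Y_1,T,Z)$ that gives $S$ this distribution. Its potential outcomes are bounded random vectors, whose dimension may depend on $Q$. The DGP is *scalar* if that dimension is one. A *model* $M$ is a set of DGPs. Independence of the instrument, when assumed, is part of $M$.

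Fix an event $A$ determined by $(T,Z)$, for instance the compliers or the whole population. Fix also a size $c>0$, for instance the first stage. Every DGP considered has $Q(A)\ge c$.

A *subgroup* is a measurable function $w(Y_0,Y_1,T,Z)$ with $0\le w\le 1_A$ and $E[w]=c$. It gives each subject's probability of being a member. Write
$$E[X\mid w]=E[wX]/c,\qquad \Delta=Y_1-Y_0,\qquad I(Q)=\{E[\Delta\mid w]: w\text{ is a subgroup}\}.$$

**Definition 2.1** (Identification) *$M$ identifies $n$ effects if some function of the distribution of $(Y,S)$ takes a value in $I(Q)$ for every $Q\in M$ with $n$-dimensional outcomes.*

No regularity is required of that function, and the subgroup may depend on $Q$ in any way. This permissiveness strengthens the necessity results below.

I now list the properties that a model may have. Throughout, $\xi$ is independent of $(Y_0,Y_1,T,Z)$, and the same $\xi$ enters both potential outcomes.

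**Assumption 2.1** (Robustness to mismeasurement: RM) *Let $a\in\mathbb R$, let $l\le u$, and let $\xi$ be bounded. Replacing $Y_d$ by $\min(\max(aY_d+\xi,l),u)$ in a scalar DGP of $M$ gives a DGP of $M$.*

**Assumption 2.2** (Scale-freeness: SF) *Replacing $Y_d$ by $h(Y_d,\xi)$ in a DGP of $M$ gives a DGP of $M$, for any random vector $\xi$ and any vector-valued Borel $h$ that leaves outcomes bounded. Strong SF means that the same holds for $h(Y_d,d,\xi)$.*

**Assumption 2.3** (Pooling: P) *Any mixture of two DGPs of $M$ with outcomes of the same dimension belongs to $M$.*

SF implies RM. Instrument independence satisfies strong SF and P. So does its combination with any restriction on the support of $T$, with stochastic monotonicity given $(Y_0,Y_1)$, or with the CD condition of de Chaisemartin (2013).

Let $m_Q=E[Y\mid S]$ be the *regression* of $Q$. A *scale* is a real Borel function $h$ that is bounded on bounded sets. Put
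$$m_Q^h=E[h(Y)\mid S],\qquad \Delta_h=h(Y_1)-h(Y_0).$$

A *linear estimand* is a linear functional $\gamma$ on the bounded functions of $S$, defined up to null sets. When $S$ has finite support, $\gamma(m_Q)$ is a linear combination of cell means. Otherwise $\gamma$ need not be continuous, which accommodates derivatives and limits of the regression.

**Definition 2.2** (Compliers-defiers condition for $\gamma$) *$Q$ satisfies $CD(\gamma)$ if there is one subgroup $w$ such that, for every scale $h$,*
$$E[\Delta_h\mid w]=\gamma(m_Q^h).\tag{2.1}$$

To see why the name fits, suppose that $Z$ has finite support and is independent of $(Y_0,Y_1,T)$. Take an *IV estimand*, $\gamma(m)=\mathrm{Cov}(g(Z),m)/\mathrm{Cov}(g(Z),D)$. Then
$$\gamma(m_Q^h)=E[\kappa\Delta_h],\qquad \kappa=\frac{\mathrm{Cov}(g(Z),D\mid T)}{\mathrm{Cov}(g(Z),D)}.\tag{2.2}$$
Subjects with $\kappa<0$ are defiers. $CD(\gamma)$ says that their contribution is offset on every scale, so that only an actual subgroup remains.

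With a binary instrument, $\kappa=(1_C-1_F)/FS$, where $C$ and $F$ denote compliers and defiers. Let $A=C$ and $c=FS$. Then (2.1) says that the group $1_C-w$ is as large as the group of defiers and has the same average effect on every scale.

## 3 Which models identify a local effect?

The first step is to show that the shape of the outcome distribution can be ignored.

**Lemma 3.1** *Suppose Assumption 2.1 holds. Then $M$ identifies one effect if and only if*
$$I(Q)\cap I(Q')\ne\emptyset\quad\text{for all scalar }Q,Q'\in M\text{ with }m_Q=m_{Q'}.\tag{3.1}$$

The idea is to mask the outcome. Let $Y\in[0,1]$, add an error uniform on $[0,L]$, and code the sum at $1$ from below and at $L$ from above. Given $S$, the result has density $1/L$ on $(1,L)$, with masses $(1-m_Q)/L$ and $m_Q/L$ at the two ends. Everything but the regression has been erased. Yet each subject's treatment effect is unchanged with probability at least $1-2/L$.

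**Theorem 3.1** *Suppose Assumptions 2.1 and 2.3 hold. Then $M$ identifies one effect if and only if there is a linear estimand $\gamma$ such that $\gamma(m_Q)\in I(Q)$ for every scalar $Q\in M$.*

Both $A$ and $c$ are the same on the two sides of this equivalence. Under RM and P, nonlinear methods therefore bring neither weaker assumptions nor a larger guaranteed subgroup.

The next theorem is the main result of the paper.

**Theorem 3.2** *Suppose Assumption 2.2 holds.*

1. *$M$ identifies one effect if and only if, for any $Q,Q'\in M$, there is a linear estimand $\gamma$ such that both satisfy $CD(\gamma)$.*
2. *If Assumption 2.3 also holds, $M$ identifies one effect if and only if there is one $\gamma$ such that every $Q\in M$ satisfies $CD(\gamma)$.*

*Moreover, for each $\gamma$, the set of all DGPs satisfying $CD(\gamma)$ satisfies Assumptions 2.2 and 2.3, and identifies $n$ effects for every $n$.*

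Definition 2.1 allows a different subgroup for each scale. The theorem delivers a single subgroup for all scales. Taking $h$ to be an indicator, $\gamma$ then gives the difference between the distribution functions of $Y_1$ and $Y_0$ in that subgroup.

When the pairwise condition fails, two DGPs of $M$ generate the same data and have disjoint intervals $I(Q)$. Under strong SF, one can subtract a constant from $Y_1$ so that zero separates these intervals. Every subgroup then gains on average in one DGP, and every subgroup loses on average in the other.

These statements are global. The counterexamples are heavily masked DGPs, and a model that fails the condition may still identify an effect at particular distributions of the data.

## 4 Is there an alternative to the Wald ratio?

In this section $Z$ has finite support, $T=(D_z)_z$, and $Z$ is independent of $(Y_0,Y_1,T)$ in every DGP of $M$. When $Z$ is binary, let $p_z=P(D=1\mid Z=z)$ and assume $0<p_0<p_1<1$. In that case, let $FS=p_1-p_0$, let $W$ be the Wald ratio, and take $A\supseteq C$ and $c\le FS$.

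**Assumption 4.1** (Constant effects are not ruled out) *For every scalar $Q\in M$, some DGP of $M$ has the same regression and a constant $Y_1-Y_0$.*

With a binary instrument, this holds whenever $M$ contains all constant-effect DGPs without defiers. To match a regression $m(z,d)$, give always takers $Y_1=m(0,1)$ and never takers $Y_0=m(1,0)$. Give compliers
$$Y_1=\frac{p_1m(1,1)-p_0m(0,1)}{FS},\qquad Y_0=\frac{(1-p_0)m(0,0)-(1-p_1)m(1,0)}{FS}.$$
Then choose the two unobserved potential outcomes so that all effects are equal.

**Theorem 4.1** *Suppose $Z$ is binary and Assumptions 2.1 and 4.1 hold.*

1. *$M$ identifies one effect if and only if $W\in I(Q)$ for every scalar $Q\in M$.*
2. *Let $A=C$ and $c=FS$. Suppose $M$ is also closed under replacing scalar outcomes $Y_d$ by $h_d(Y_d)$, with $h_0$ and $h_1$ nondecreasing. Then $M$ identifies one effect if and only if every scalar DGP of $M$ with defiers has two groups of compliers, each of size $P(F)$ and possibly overlapping, with the following property. Relative to defiers, the first group has stochastically smaller $Y_1$ and larger $Y_0$, and the second has stochastically larger $Y_1$ and smaller $Y_0$.*

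The first point says that the Wald ratio is valid whenever any estimand is. With $A=C$ and $c=FS$, its validity is the mean version of CD in de Chaisemartin (2017). The second point gives the exact condition for assumptions that rely only on the ordering of outcomes. Its stochastic orders are weak.

Under strong SF, a single DGP can play the role of Assumption 4.1.

**Assumption 4.2** (One confounded null) *$M$ contains a DGP in which $Y_1=Y_0$, and in which the constant $1$ and the variables $P(D_z=1\mid Y_0)$, for $z$ in the support of $Z$, are linearly independent.*

The Gaussian selection model with correlated errors, distinct treatment rates, and no effect is an example, once its outcome is mapped one-to-one into a bounded interval.

**Theorem 4.2** *Suppose strong SF and Assumption 4.2 hold.*

1. *If $M$ identifies one effect, every $Q\in M$ satisfies $CD(\gamma)$ for some IV estimand $\gamma$. Under Assumption 2.3, one IV estimand serves for all of $M$.*
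2. *Let $Z$ be binary, $A=C$, and $c=FS$. Then $M$ identifies one effect if and only if, in every $Q\in M$, some group of compliers matches the defiers in size, in the distribution of $Y_0$, and in the distribution of $Y_1$.*

The condition in the second point is the original CD condition, which itself satisfies strong SF and Assumption 4.2. It is therefore the unique weakest identifying assumption in this class. No other is weaker, and none is incomparable to it.

## 5 Several outcomes in the same subgroup

The number two in Theorem 3.2 comes from the outcome being scalar. Let $V_Q=\{m_Q^h: h\text{ is a scale}\}$. When $S$ takes $K$ values, say that $Q$ has *full rank* if $V_Q=\mathbb R^K$. This means that the $K$ conditional distributions of $Y$ are linearly independent.

**Theorem 5.1** *Suppose Assumption 2.2 holds.*

1. *$M$ identifies $n$ effects if and only if the following holds for any $Q_0,\dots,Q_n\in M$. There are a linear estimand $\gamma$ and subgroups $w_0,\dots,w_n$ such that (2.1) holds in each $Q_i$ for every scale $h$ with $m_{Q_i}^h\in V_{Q_0}\cap\dots\cap V_{Q_n}$.*
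2. *If $S$ takes $K$ values and $M$ identifies $n\ge K-1$ effects, all the full-rank DGPs of $M$ satisfy $CD(\gamma)$ for one $\gamma$.*

For full-rank DGPs, the condition in the first point is simply that any $n+1$ of them share a CD condition.

The second point covers any scale-free model that identifies the marginal distributions of scalar potential outcomes in a subgroup. Indeed, a vector can be encoded as a scalar, so such a model identifies $n$ effects for every $n$.

Each additional outcome has a cost, as the following example shows. There are $J$ equally large sites, indexed by a covariate $X$. Within each site, a binary instrument $Z'$ takes both values with positive probability and is independent of $(Y_0,Y_1,T)$. All sites have the same treatment rates $0<p_0<p_1<1$.

Let $M_k$ be the model in which at most $k$ sites contain defiers, where $1\le k\le J$. It does not say which sites they are. Take $A=C$ and $c\le FS$.

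**Theorem 5.2** *$M_k$ identifies $n$ effects if and only if*
$$c\le FS\left(1-\frac{(n+1)k}{J}\right).\tag{5.1}$$
*When $n=1$ and (5.1) holds, a valid estimand is the mean of the site-level Wald ratios after dropping the $k$ largest and the $k$ smallest. No linear estimand is valid on $M_k$, whatever $c>0$.*

$M_k$ is strongly scale-free, so pooling cannot be dropped from Theorem 3.1. With $J=n+2$ and $k=1$, it identifies $n$ effects for some size, and $n+1$ effects for none.

## 6 Extensions

### 6.1 Extension to models that do not survive measurement error

Let $M$ be any model. Suppose the researcher observes $N_\sigma$ independent copies of $(Y+\sigma\xi,S)$, where $\xi$ is standard normal. Say that $M$ is *learnable with $N_\sigma$ observations* if there are estimators whose distance to $I(Q)$ tends to zero in probability as $\sigma\to\infty$, for each scalar $Q\in M$. No uniformity in $Q$ is required.

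When $S$ has finite support and a linear estimand is valid, sample cell means show that $N_\sigma/\sigma^2\to\infty$ is enough.

**Theorem 6.1** *Suppose $M$ is learnable with $N_\sigma=o(\sigma^4)$ observations. Then (3.1) holds, with the following consequences.*

1. *If $M$ satisfies Assumption 2.3 and is closed under multiplying scalar outcomes by real constants, some linear estimand satisfies $\gamma(m_Q)\in I(Q)$ for every scalar $Q\in M$.*
2. *In the binary setting of Section 4, if Assumption 4.1 holds, then $W\in I(Q)$ for every scalar $Q\in M$.*

The second point requires no invariance at all. For example, $Y_0=1_F$ and $Y_1=2Y_0$ preserve ranks and give no subject a negative effect, but $W<0$ when there are defiers. A model containing this DGP and a constant-effect DGP with the same cell means cannot be learned with $o(\sigma^4)$ observations.

### 6.2 Extension to subgroups of unspecified size

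In this subsection only, I drop $c$, require just $Q(A)>0$, and allow integrable scalar outcomes.

**Theorem 6.2** *Suppose $M$ is closed under pooling and under multiplying outcomes by real constants. Suppose it is also closed under replacing $Y_d$ by any integrable $h(Y_d,\xi)$ with $h$ nondecreasing in its first argument.*

*Suppose some function of the distribution of $(Y,S)$ always equals the average effect in some group of positive size within $A$. Then there is a linear estimand $\gamma$ such that, for every $Q\in M$ with bounded outcomes, $\gamma(m_Q)$ lies between the essential infimum and the essential supremum of $Y_1-Y_0$ on $A$.*

### 6.3 Extension to other designs

The proofs of Theorems 3.1, 3.2, and 5.1 do not use that $D$ is binary. They apply to the comparison of any two values of a multivalued treatment, provided that transformations act on all the potential outcomes.

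They also apply to difference-in-differences with repeated cross-sections. Let $Z$ be the group and the period, let $A$ be the treated cell, and let $c=P(A)$. If a model satisfying SF and P identifies the effect on the treated, their counterfactual distribution must be a fixed linear combination of the observed cell distributions.

## 7 Concluding comments

Compliers-defiers was introduced as a way to rescue the Wald ratio. Among scale-free models with bounded outcomes, it turns out to describe every way of identifying an average effect for a subgroup of guaranteed size.

A researcher seeking such a guarantee can assume a CD condition for one linear estimand. She can also assume that one of several pairwise compatible CD conditions holds, without knowing which, as in the site example. Any other identifying assumption must be one that some transformation or noisy measurement of the outcome would break.

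## A Proofs

For a bounded real random variable $X$, let $U_Q(X)=\sup_w E[X\mid w]$. This functional is sublinear. For scalar $Q$, let $u(Q)=U_Q(\Delta)$, and let $aQ$ be the DGP with outcomes $aY_d$. For a scale $h$, let $Q^h$ be the scalar DGP with outcomes $h(Y_d)$.

The first two lemmas are standard. Formula (A.1) is that of Rockafellar & Uryasev (2002), and Lemma A.2 is a duality argument in the manner of Strassen (1965).

**Lemma A.1** *$I(Q)$ is nonempty, compact, and convex, and*
$$U_Q(X)=\min_{t\in\mathbb R}\left\{t+E[1_A(X-t)^+]/c\right\}.\tag{A.1}$$

**Proof of Lemma A.1:** Subgroups form a nonempty, convex, weak\*-compact subset of $L^\infty(Q)$, on which $w\mapsto E[\Delta\mid w]$ is linear and continuous. This gives the first claim.

For any $w$ and $t$,
$$E[X\mid w]=t+E[w(X-t)]/c\le t+E[1_A(X-t)^+]/c.$$
Choose $t$ with $Q(A,X>t)\le c\le Q(A,X\ge t)$. Equality holds for the subgroup that equals $1$ on $A\cap\{X>t\}$, a suitable constant on $A\cap\{X=t\}$, and $0$ elsewhere. QED.

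By (A.1), $U_Q(X)$ depends only on the distribution of $(X,1_A)$. In particular $u(Q^h)=U_Q(\Delta_h)$. Also, replacing $X$ by $X'$, possibly on an enlarged probability space, changes $U_Q$ by at most $E|X-X'|/c$.

**Lemma A.2** *Let $H$ be a convex cone in a vector space. On that space, let $\ell$ be a linear functional and $h\mapsto X_h$ a linear map into $L^\infty(Q)$. If $\ell(h)\le U_Q(X_h)$ on $H$, then one subgroup $w$ satisfies $\ell(h)\le E[X_h\mid w]$ on $H$. Equality holds if $H$ is a vector space.*

**Proof of Lemma A.2:** Take $h_1,\dots,h_r\in H$. The set of vectors $(E[X_{h_j}\mid w])_j$ is compact and convex. Suppose it missed $(\ell(h_j))_j+\mathbb R_+^r$. Strict separation would give $a\in\mathbb R^r_+$ with $U_Q(X_h)<\ell(h)$ for $h=\sum_j a_jh_j$, a contradiction.

The weak\*-closed sets $\{w:\ell(h)\le E[X_h\mid w]\}$ thus have the finite intersection property, and hence a common point. For the last claim, use both $h$ and $-h$. QED.

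**Lemma A.3** *Let $(Q_i)$ be any family of DGPs, and let each $H_i$ be a vector space of scales. Suppose that for all $h_i\in H_i$, finitely many of them nonzero,*
$$\sum_i m_{Q_i}^{h_i}=0\quad\Longrightarrow\quad\sum_iU_{Q_i}(\Delta_{h_i})\ge0.\tag{A.2}$$
*Then there are one linear estimand $\gamma$ and subgroups $w_i$ such that (2.1) holds in each $Q_i$ for every $h\in H_i$.*

**Proof of Lemma A.3:** On the vector space of finite sums $\sum_i m_{Q_i}^{h_i}$, define
$$\rho(m)=\inf\Big\{\sum_iU_{Q_i}(\Delta_{h_i}):\ \sum_i m_{Q_i}^{h_i}=m\Big\}.$$
If $(h_i)$ represents $m$ and $(h_i')$ represents $-m$, sublinearity and (A.2) give
$$\sum_iU_{Q_i}(\Delta_{h_i})+\sum_iU_{Q_i}(\Delta_{h_i'})\ge\sum_iU_{Q_i}(\Delta_{h_i+h_i'})\ge0.$$
So $\rho$ is finite and $\rho(0)=0$. It is sublinear because each $U_{Q_i}$ is.

The Hahn-Banach theorem gives a linear $\gamma\le\rho$, which I extend linearly to all bounded functions of $S$. Then $\gamma(m_{Q_i}^h)\le U_{Q_i}(\Delta_h)$ on $H_i$, and Lemma A.2 applies. QED.

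**Lemma A.4** (Masking) *For any $n\ge1$, $B>0$, and $\eta>0$, there are a bounded random vector $\xi$ and a bounded Borel map $\phi$ into $\mathbb R^n$ such that:*

1. *the distribution of $\phi(y,\xi)$ is an affine function of $y\in[-B,B]^n$;*
2. *$E\|\phi(y,\xi)-\phi(y',\xi)-(y-y')\|_\infty\le\eta$ for all $y,y'\in[-B,B]^n$.*

*When $n=1$, the transformation has the form in Assumption 2.1.*

**Proof of Lemma A.4:** First let $y\in[0,1]^n$. Take $\xi$ uniform on $[0,L]^n$ with $L>2$, and set $x_j=\min(\max(y_j+\xi_j,1),L)$. Call coordinate $j$ censored if $x_j\in\{1,L\}$. Let $\phi(y,\xi)=x$ if at most one coordinate is censored, and $\phi(y,\xi)=(1,\dots,1)$ otherwise.

The $x_j$ are independent. Each has density $1/L$ on $(1,L)$, and masses $(1-y_j)/L$ and $y_j/L$ at $1$ and $L$. Hence each is censored with probability $1/L$, whatever $y$.

The part of the distribution of $\phi$ with no censoring does not depend on $y$. Neither does the mass sent to $(1,\dots,1)$ by multiple censoring. The part in which only $j$ is censored is affine in $y_j$. This proves the first point.

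Call $\xi_j$ extreme if it lies outside $(1,L-1)$, which has probability $2/L$. A coordinate whose $\xi_j$ is not extreme is uncensored for every $y$. The error in the second point is therefore zero if no $\xi_j$ is extreme. It is at most $1$ if exactly one is, and it is always at most $L$. Its expectation is at most
$$\frac{2n}{L}+L\binom n2\frac4{L^2}=\frac{2n^2}{L}.$$

For $y\in[-B,B]^n$, apply this map to the vector with coordinates $(y_j+B)/(2B)$, multiply the result by $2B$, and take $L$ large. QED.

Replacing $Y_d$ by $\phi(Y_d,\xi)$ has two consequences. By the first point, DGPs with the same regression now generate the same distribution of the data. By the second point and (A.1), $U_Q(a\cdot\Delta)$ changes by at most $\|a\|_1\eta/c$ for every $a\in\mathbb R^n$.

**Proof of Lemma 3.1:** Suppose $M$ identifies one effect, and let $m_Q=m_{Q'}$. Mask both DGPs with the same $\phi$. The results belong to $M$ and generate the same data, so their intervals share the value of the estimand. The endpoints of these intervals are within $\eta/c$ of those of $I(Q)$ and $I(Q')$. Letting $\eta\to0$ gives (3.1).

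Conversely, suppose (3.1) holds. Then
$$\theta(m)=\sup\{\min I(Q'):Q'\in M\text{ scalar},\ m_{Q'}=m\}$$
lies in $I(Q)$ for every scalar $Q\in M$ with $m_Q=m$. QED.

**Lemma A.5** *Suppose $M$ satisfies (3.1) and Assumption 2.3, and is closed under multiplying scalar outcomes by real constants. If $Q_1,\dots,Q_r\in M$ are scalar and $\sum_i m_{Q_i}=0$, then $\sum_i u(Q_i)\ge0$.*

**Proof of Lemma A.5:** For $r=2$, apply (3.1) to $Q_1$ and $-Q_2$. This gives $u(Q_1)\ge\min I(-Q_2)=-u(Q_2)$.

For general $r$, fix $\eta>0$. By (A.1) and continuity in $t$, there are $t_i\ne0$ with
$$t_i+E_{Q_i}[1_A(\Delta-t_i)^+]/c\le u(Q_i)+\eta.$$
Split the indices into two classes according to the sign of $t_i$. For a nonempty class $G$, put $t=\sum_{i\in G}t_i$. Let $R_G\in M$ be the mixture of the DGPs $(t/t_i)Q_i$, $i\in G$, with the positive weights $t_i/t$.

All DGPs give $S$ the same distribution, so $m_{R_G}=\sum_{i\in G}m_{Q_i}$. By (A.1),
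$$u(R_G)\le t+\sum_{i\in G}\frac{t_i}{t}\,\frac{E_{Q_i}\big[1_A\big(\tfrac{t}{t_i}\Delta-t\big)^+\big]}{c}
=\sum_{i\in G}\Big(t_i+\frac{E_{Q_i}[1_A(\Delta-t_i)^+]}{c}\Big).$$
For an empty class, take $R_G=0\,Q_1$.

The regressions of the two DGPs $R_G$ sum to zero. The case $r=2$ then gives $0\le\sum_iu(Q_i)+r\eta$. Let $\eta\to0$. QED.

**Proof of Theorem 3.1:** Sufficiency is immediate. For necessity, RM includes multiplication by constants, and Lemma 3.1 gives (3.1). Lemma A.5 then gives (A.2) for the family of all scalar DGPs of $M$, with $H_i=\{y\mapsto ay:a\in\mathbb R\}$. Apply Lemma A.3. QED.

**Proof of Theorem 3.2:**

*Proof of 1.* Suppose $M$ identifies one effect, and take $Q,Q'\in M$. If $m_Q^h+m_{Q'}^{h'}=0$, the scalar DGPs $Q^h$ and $(Q')^{-h'}$ belong to $M$ and have the same regression. Lemma 3.1 gives $U_Q(\Delta_h)\ge-U_{Q'}(\Delta_{h'})$. This is (A.2) for the pair, with all scales allowed, so Lemma A.3 gives a common $\gamma$.

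Conversely, suppose two scalar DGPs have regression $m$ and both satisfy $CD(\gamma)$. Then $\gamma(m)$ lies in both intervals. So (3.1) holds, and Lemma 3.1 applies.

*Proof of 2.* Each $Q^h$ belongs to $M$. If $M$ identifies one effect, Lemmas 3.1 and A.5 therefore give (A.2) for the whole of $M$, with all scales allowed. Apply Lemma A.3. The converse follows from the first point.

*Proof of the last statement.* Let $Q$ satisfy $CD(\gamma)$ with subgroup $w$, and let $Y_d'=h(Y_d,\xi)$. Given a bounded scale $g$, apply (2.1) to $y\mapsto E[g(h(y,\xi))]$. This shows that the new DGP satisfies $CD(\gamma)$ with the subgroup $E[w\mid Y_0',Y_1',T,Z]$. Bounded scales suffice because outcomes are bounded.

For a mixture, use each component's own subgroup, and take its conditional expectation given $(Y_0,Y_1,T,Z)$. The size is still $c$, and both sides of (2.1) are averaged with the mixing weights.

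Finally, applying $\gamma$ to each coordinate of $m_Q$ identifies $n$ effects. QED.

**Proof of Theorem 4.1:**

*Proof of 1.* Sufficiency is immediate. For necessity, let $Q'$ be the constant-effect DGP with the same regression as $Q$. The Wald ratio depends only on the regression, and it equals the constant effect in $Q'$. So $I(Q')=\{W\}$, and (3.1) gives $W\in I(Q)$.

*Proof of 2.* Suppose $M$ identifies one effect. Let $H$ be the cone of variables $X=h_1(Y_1)-h_0(Y_0)$ with $h_0,h_1$ nondecreasing. The Wald ratio of the corresponding transformed DGP is $\ell(X)=E[(1_C-1_F)X]/FS$. By the first point, $\ell\le U_Q$ on both $H$ and $-H$.

Lemma A.2 applied to $H$ gives a subgroup $w$ such that $v=1_C-w$ satisfies $E[vX]\le E[1_FX]$ on $H$. Also $E[v]=P(C)-FS=P(F)$. Setting $h_0=0$ and then $h_1=0$ shows that $v$ is the first group. The cone $-H$ gives the second.

Conversely, the average effects of the two groups lie on either side of the average effect of defiers. Some convex combination $v$ of the two groups therefore has $E[v\Delta]=E[1_F\Delta]$. Take $v=0$ if there are no defiers. Then $W=E[\Delta\mid 1_C-v]$. QED.

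**Proof of Theorem 4.2:**

*Proof of 1.* For $Q\in M$, let $Q^*\in M$ have outcomes $(Y_d,d)$. Let $R$ be the DGP of Assumption 4.2, and put $\pi_z=R(D_z=1\mid Y_0)$. By Theorem 3.2, $Q^*$ and $R^*$ satisfy $CD(\gamma)$ for a common $\gamma$. Under pooling, $\gamma$ can be chosen independently of $Q$.

Write $\gamma(m)=\sum_{z,d}\gamma_{zd}E[m\,1\{D=d\}\mid Z=z]$. In $R^*$, apply (2.1) to scales that depend only on $y$:
$$0=E\Big[h(Y_0)\sum_z\big(\gamma_{z0}+(\gamma_{z1}-\gamma_{z0})\pi_z\big)\Big]\quad\text{for all }h.$$
Linear independence gives $\gamma_{z0}=\gamma_{z1}=:g_z$ and $\sum_zg_z=0$. The scale $h(y,d)=d$ gives $\sum_zg_zP(D=1\mid Z=z)=1$.

So $\gamma$ is the IV estimand with $g(z)=g_z/P(Z=z)$. Since $Q^*$ satisfies $CD(\gamma)$, so does $Q$.

*Proof of 2.* Suppose $M$ identifies one effect. With a binary instrument, the $\gamma$ above is the Wald ratio. Apply (2.1) and (2.2) in $Q^*$ to the scales $h(y)d$ and $h(y)(1-d)$. This gives
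$$E[(1_C-w)h(Y_d)]=E[1_Fh(Y_d)]\quad\text{for all }h\text{ and }d=0,1,$$
so $1_C-w$ is the required group. Conversely, if $v$ is such a group, then $W=E[\Delta\mid1_C-v]$ by (2.2). QED.

**Proof of Theorem 5.1:**

*Necessity in 1.* Let $V=\bigcap_iV_{Q_i}$ and $H_i=\{h:m_{Q_i}^h\in V\}$. By Lemma A.3, it suffices to check (A.2). So take $h_i\in H_i$ whose regressions $m_i=m_{Q_i}^{h_i}$ sum to zero.

In each $Q_i$, I construct an $n$-dimensional outcome with regression $(m_1,\dots,m_n)$. This is possible because every $m_j$ lies in $V$.

- For $i\ge1$, use $h_i$ as the $i$th coordinate. For $j\ne i$, use any scale with regression $m_j$ as the $j$th coordinate.
- For $i=0$, choose the first $n-1$ coordinates in the same way. Choose the last one so that the coordinates sum to $-h_0$. Its regression is then $m_n$.

Mask these $n+1$ DGPs with the same $\phi$. They belong to $M$ and generate the same data, so the estimand takes one value $\theta\in\mathbb R^n$ on all of them. By the remark after Lemma A.4,
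$$\theta_i\le U_{Q_i}(\Delta_{h_i})+\eta/c\quad(i\ge1),\qquad-\sum_{j=1}^n\theta_j\le U_{Q_0}(\Delta_{h_0})+n\eta/c.$$
Adding these inequalities and letting $\eta\to0$ gives (A.2).

*Sufficiency in 1.* Fix a distribution of the data with an $n$-dimensional outcome and regression $(m_1,\dots,m_n)$. Each $m_j$ lies in $V_Q$ for every $Q\in M$ that generates it. For any $n+1$ such DGPs, the vector $(\gamma(m_j))_j$ therefore lies in all the sets $I(Q_i)$.

Helly's theorem states that a family of compact convex subsets of $\mathbb R^n$ has a common point if every $n+1$ or fewer of them do. Take as the estimand the common point closest to the origin.

*Proof of 2.* By Lemma A.2, the set of $\gamma\in\mathbb R^K$ for which $Q$ satisfies $CD(\gamma)$ is
$$\Gamma(Q)=\{\gamma:\gamma(m_Q^h)\le U_Q(\Delta_h)\text{ for all }h\}.$$
It is closed and convex, and it is bounded when $Q$ has full rank. Constant scales show that it lies in the hyperplane $\gamma(1)=0$, which has dimension $K-1$.

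By the first point, any $K$ or fewer of the sets $\Gamma(Q)$ with $Q$ of full rank intersect. Helly's theorem gives a point common to all of them. QED.

**Proof of Theorem 5.2:** Suppose (5.1) holds. Any $n+1$ DGPs of $M_k$ have at least $J-(n+1)k$ defier-free sites in common. Let $\gamma$ be the average Wald ratio over those sites. The compliers there, thinned at random to size $c$, satisfy (2.1) in each DGP. So Theorem 5.1 applies.

Conversely, suppose $M_k$ identifies $n$ effects. For a set $G$ of at most $k$ sites, define $Q_G\in M_k$ as follows. Sites in $G$ have a share $\delta$ of defiers, where $0<\delta<\min(p_0,1-p_1)$, and other sites have none. The treatment rates determine the other type shares, which are all positive. Outcomes are $Y_d=(X,D_0,D_1,d)$.

This DGP has full rank. Cells with different $(x,d)$ have outcome distributions with disjoint supports. For each $(x,d)$, exactly one of the two cells contains compliers.

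Write $\gamma(m)=\sum_{x,z,d}\gamma_{xzd}E[m\,1\{D=d\}\mid X=x,Z'=z]$. Suppose $Q_G$ satisfies $CD(\gamma)$ with subgroup $w$. For a type $\tau=(\tau_0,\tau_1)$, take $h$ to be the indicator of the point $(x,\tau,1)$. Then (2.1) reads
$$Q_G(X=x,T=\tau\mid w)=Q_G(T=\tau\mid X=x)\,(\tau_0\gamma_{x01}+\tau_1\gamma_{x11}).\tag{A.3}$$
The left side vanishes for defiers and for always takers. For $x\in G$, this forces $\gamma_{x01}=\gamma_{x11}=0$.

Choose $G_0,\dots,G_n$ whose union has $\min(J,(n+1)k)$ sites. Theorem 5.1 gives a $\gamma$ common to all the $Q_{G_i}$, so $\gamma_{x11}=0$ throughout the union. By (A.3) for compliers, the subgroup of $Q_{G_0}$ has no members in those sites. Each remaining site contributes at most $FS/J$ to its size. Since $c>0$, this proves (5.1).

Now suppose a linear $\gamma$ were valid on $M_k$. Then $\gamma(m_Q^h)\le U_Q(\Delta_h)$ for all $Q\in M_k$ and all $h$, so every $Q_G$ would satisfy $CD(\gamma)$ by Lemma A.2. This gives $\gamma_{x11}=0$ for every $x$, and (A.3) contradicts $c>0$.

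Finally, let $n=1$, suppose (5.1) holds, and order the site-level Wald ratios. The $j$th smallest among defier-free sites is at most the $(j+k)$th smallest overall. So the average over the $J-2k$ lowest defier-free sites is at most the trimmed mean. Symmetrically, the average over the $J-2k$ highest is at least the trimmed mean. Both averages lie in the interval $I(Q)$, so the trimmed mean does too. QED.

**Proof of Theorem 6.1:** The argument uses moment matching for Gaussian mixtures, as in Wu & Yang (2020). Let $Q,Q'\in M$ be scalar, with the same regression and with outcomes bounded by $B\le\sigma$. Given $S$, the density of $Y/\sigma+\xi$ with respect to the standard normal distribution is
$$f_Q(x)=E_Q\big[\exp(xY/\sigma-Y^2/(2\sigma^2))\mid S\big].$$
For $|t|\le1$, the second derivative of $t\mapsto e^{xt-t^2/2}$ is at most $(|x|+1)^2e^{|x|}$ in absolute value. The Taylor terms of order zero and one agree under $Q$ and $Q'$. Hence
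$$|f_Q(x)-f_{Q'}(x)|\le(B/\sigma)^2(|x|+1)^2e^{|x|},\qquad f_{Q'}(x)\ge e^{-|x|-1/2}.$$

The $\chi^2$ divergence for one observation is therefore $O(\sigma^{-4})$. The Kullback-Leibler divergence between the two samples is at most $N_\sigma$ times this, so it tends to zero. By Pinsker's inequality, so does their total variation distance.

Under $Q$, the estimator thus approaches both $I(Q)$ and $I(Q')$ in probability. These sets are compact, so they intersect, which is (3.1). The proofs of Theorem 3.1 and of the first point of Theorem 4.1 now apply from (3.1) onwards. QED.

**Proof of Theorem 6.2:** Redefine $U_Q(X)$ as the essential supremum of $X$ on $A$, which is again sublinear. I first replace Lemma A.4 with a mask whose error is uniformly small.

Let $\Lambda$ be the logistic distribution function. For $|a|\le1/2$, the function $\Lambda_a=\Lambda-a\Lambda(1-\Lambda)$ is a strictly increasing distribution function. It is affine and decreasing in $a$. Let $\xi$ be uniform on $(0,1)$, and let $x=\Lambda_a^{-1}(\xi)$. With $\lambda=\Lambda(x)$,
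$$\xi=\lambda(1-a(1-\lambda)),\qquad1-\xi=(1-\lambda)(1+a\lambda).$$
It follows that
$$x=\log\frac{\xi}{1-\xi}+\log(1+a\lambda)-\log(1-a(1-\lambda))=\log\frac{\xi}{1-\xi}+a+e,\qquad|e|\le a^2.$$
The bound uses $|\log(1+t)-t|\le t^2$ for $|t|\le1/2$.

Let $Q,Q'\in M$ have outcomes bounded by $B$ and satisfy $m_Q+m_{Q'}=0$. In both $Q$ and $-Q'$, replace $Y_d$ by $\Lambda_{\varepsilon Y_d}^{-1}(\xi)$, where $0<\varepsilon\le1/(2B)$. The results belong to $M$ and generate the same data. Each subject's effect is within $2\varepsilon^2B^2$ of $\varepsilon$ times the original effect. The common value $\theta$ of the estimand therefore satisfies
$$-\varepsilon u(Q')-2\varepsilon^2B^2\le\theta\le\varepsilon u(Q)+2\varepsilon^2B^2.$$
Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives $u(Q)+u(Q')\ge0$.

Now repeat the proof of Lemma A.5 for bounded DGPs, with any nonzero $t_i\in[u(Q_i),u(Q_i)+\eta]$. Effects in $R_G$ are at most $t$ almost surely on $A$, so $u(R_G)\le t$. The conclusion of that lemma follows.

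The Hahn-Banach step in Lemma A.3 uses only sublinearity. It gives a linear $\gamma$ with $\gamma(\pm m_Q)\le U_Q(\pm\Delta)$ for every $Q\in M$ with bounded outcomes. QED.
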